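\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hth}{\widehat{\theta}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\textbf{Minimax bias of model selection criteria based on R\'enyi's pseudodistance under contamination and lack of fit}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Information criteria are justified as nearly unbiased estimators of the expected discrepancy of a fitted model. Felipe, Jaenada, Miranda and Pardo gave such a justification for a criterion based on R\'enyi's pseudodistance with independent but not identically distributed observations. Its penalty, however, depends on the unknown true distributions. This paper determines the smallest worst-case bias that any function of the data can have in two settings. For a gross-error neighbourhood of a given distribution, and any fit minimizing a bounded loss, we obtain an exact finite-sample formula. For normal data with variance in a compact interval and mean in a compact convex set, we obtain, under a sign condition, an exact formula in terms of a Brownian motion stopped on leaving the set. The formulas give sharp constants in linear regression with fixed dimension, a bounded nondegenerate design and a compact parameter space. A small contamination level $\eps$ forces a bias of order $\eps^2/n$, and an explicit criterion attains the bound. A small lack of fit, bounded by $M$, forces a bias of order $M^2/(n\log n)$, and $\log\log n$ times more if the penalty must be bounded. Finally, in two regression problems with many strata, half the minimax bias is shown to be the first-order minimax regret of choosing between a full model and a completely specified one.
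\end{abstract}

\section{Introduction}

Suppose that several models have been fitted to the same observations and one of them has to be chosen. The discrepancy measured on those observations is too optimistic, so an information criterion adds a penalty that estimates the optimism. The traditional test of a penalty is that the criterion should estimate the expected discrepancy with bias $o(1/n)$, the penalty itself being of order $1/n$.

Akaike \cite{aka} carried out this programme for the Kullback--Leibler divergence and a correct model. Takeuchi \cite{tak} allowed the model to be wrong, and Konishi and Kitagawa \cite{koki} allowed other methods of estimation. Robust criteria were obtained from the density power divergence in \cite{mlk}, and from R\'enyi's pseudodistance (RP) \cite{jhhb} in \cite{tkt}. For identically distributed data, a Takeuchi-type penalty can be estimated consistently whether or not the model is correct.

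Kurata and Hamada \cite{kuha} and Felipe et al.\ \cite{fjmp} extended the two robust criteria to independent but not identically distributed observations (i.n.i.d.o.). The unbiasedness result of Felipe et al.\ \cite[Theorem 7]{fjmp} concerns the penalty $n^{-1}\tr(\Omega_n\Psi_n^{-1})$, where $\Omega_n$ averages the variances of the scores under the true distributions. In their regression formulas these matrices are evaluated under the model. It has been known since White \cite{white} and Chow \cite{chow} that $\Omega_n$ cannot in general be estimated consistently from misspecified i.n.i.d.o.; Abadie et al.\ \cite{aiz} estimate it by matching, under smoothness in the covariates. This does not tell us how small the bias can be made, because a statistic may have small bias without being consistent.

The purpose of this paper is to find the minimax bias over all statistics. Theorems \ref{exact} and \ref{exit} give it exactly, for every $n$, under contamination and under lack of fit, the latter subject to a sign condition. For the multiple linear regression model (MLRM) with $p$ regressors, under the assumptions of Section \ref{mlrm} and for small fixed $\eps$ and $M$, the asymptotic values are as follows.

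\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
Departure from the model & Criteria & Minimax bias\\
\hline
Contamination of level $\eps$ & all & $\Gamma_n(\eps)\,\eps^2/(2n)$\\
Lack of fit at most $M$ & all & $p\kappa M^2/(4n\log n)$\\
Lack of fit at most $M$ & bounded penalty & $p\kappa M^2\log\log n/(4n\log n)$\\
\hline
\end{tabular}
\end{center}

Here $\Gamma_n(\eps)$ is, up to $O(\eps)$, a mean squared gross-error sensitivity, and $\kappa$ is explicit. In the last two rows the errors are normal with unknown variance. Thus no criterion has bias $o(1/n)$ over a contamination neighbourhood, which is the setting robust criteria are designed for. With normal errors such a bias is possible, but only by a logarithmic margin.

Several ideas are borrowed. Hiding part of the noise variance in random means, with matched moments, is the method of Wang et al.\ \cite{wbcl}. Moment methods and Gauss quadrature for normal mixtures of unknown variance are developed in \cite{lind,wuya}. The closest result to the third row is due to Kotekal \cite{kot}, who found the rate $\log\log n/\log n$ for estimating a normal variance when the means are bounded; our proof also gives the constant in that problem. Duality between bias and pairs of priors, and its role in estimating averages over many independent units, is studied by Polyanskiy and Wu \cite{powu}. We are not aware of earlier versions of the two exact formulas or of the constants above.

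Section 2 defines the minimax bias and proves two lemmas. Contamination is treated in Section 3 and lack of fit in Section 4, each with an application to the MLRM. Section 5 turns the bounds into statements about the choice between a full and a restricted model. Section 6 concludes.

\section{R\'enyi's pseudodistance and the bias of a criterion}

Let $Y_1,\dots,Y_n$ be independent real variables with laws $g=(g_1,\dots,g_n)$ and joint law $P_g$. A law is identified with its density when it has one. For a model $f(\theta)=(f_i(\cdot,\theta))_{i\le n}$, $\theta\in\Theta$, and $\alpha>0$, put, as in \cite{fjmp},
\[
V_i(y,\theta)=\frac1\alpha-\frac{f_i(y,\theta)^\alpha}{\alpha\left(\int f_i(z,\theta)^{1+\alpha}dz\right)^{\alpha/(1+\alpha)}},
\qquad H_n(\theta)=\frac1n\sum_{i=1}^nV_i(Y_i,\theta),
\]
and $H_g(\theta)=E_gH_n(\theta)$. Unless stated otherwise, the $V_i$ are bounded and measurable, and the minimum RP estimator $\hth$ is a measurable global minimizer of $H_n$. A criterion is meant to estimate
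\[
D(g)=E_g\big[H_g(\hth)\big].
\]

\begin{definition}
The {\bf minimax bias} over a class $\G$ of laws is
\[
B(\G)=\inf_T\sup_{g\in\G}\,|E_gT-D(g)|,
\]
where $T$ ranges over all statistics that are integrable under every $g\in\G$.
\end{definition}

We call a probability measure $\Pi$ on $\G$ a \emph{splitting} of $g$ if $P_g=\int P_{g'}\,\Pi(dg')$. The data cannot distinguish $g$ from a splitting of it. The target can, because $D$ involves two observations from the same law.

\begin{lemma}\label{split}
Suppose that every $g\in\G$ has a splitting $\Pi_g$, and let $L(g)=\int D\,d\Pi_g$. If $L\le D$ and $L$ is a uniform limit on $\G$ of expectations of bounded statistics, then
\[
B(\G)=\tfrac12\sup_{g\in\G}\,\{D(g)-L(g)\},
\]
and this value is approached by bounded statistics.
\end{lemma}

\begin{proof}
The bias $e(g)=E_gT-D(g)$ of any $T$ satisfies $\int e\,d\Pi_g-e(g)=D(g)-L(g)$, by Fubini's theorem. Hence $2\sup|e|\ge\sup(D-L)$. Conversely, take a statistic whose expectation is uniformly close to $L$ and add the constant $\frac12\sup(D-L)$.
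\end{proof}

For fixed $i$, write $H_n^y$ and $\hth^y$ for the objective function and the estimator when $Y_i$ is replaced by $y$. For a finite signed measure $\nu$, with total variation $\|\nu\|$, define the quadratic form
\[
Q_i^g(\nu)=-\iint E_g\big[V_i(y',\hth^y)\big]\,\nu(dy)\,\nu(dy').
\]
It does not depend on $g_i$, it is linear in each of the other $g_j$, and
\begin{equation}\label{DQ}
D(g)=-\frac1n\sum_iQ_i^g(g_i),\qquad
E_gH_n(\hth)=-\frac1n\sum_i\int Q_i^g(\delta_y)\,g_i(dy).
\end{equation}
If $Z,Z'$ are independent with law $h$, expanding the form gives
\begin{equation}\label{polar}
EQ_i^g(\delta_Z)-Q_i^g(h)=EQ_i^g(\delta_Z-h)=\tfrac12EQ_i^g(\delta_Z-\delta_{Z'}).
\end{equation}

The exact formulas need no smoothness of the model. The asymptotic results use the following conditions, with constants independent of $n$.

\begin{description}
\item[C1.] The set $\Theta$ is compact and convex, of fixed dimension. We have $f_i(y,\theta)=f(y,x_i,\theta)$ and $V_i(y,\theta)=v(y,x_i,\theta)$, with the $x_i$ in a bounded subset of $\R^p$. The $\theta$-derivatives of $v$ of orders $0$ to $3$ are bounded, and those of orders $0$ to $2$ are uniformly Lipschitz in $x$. The map $x\mapsto f(\cdot,x,\theta)\in L^1$ is uniformly Lipschitz.
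\item[C2.] There are $c_0>0$ and a compact set $\Theta_0$ in the interior of $\Theta$ such that $H_{f(\theta^0)}(\theta)-H_{f(\theta^0)}(\theta^0)\ge c_0|\theta-\theta^0|^2$ for all $\theta^0\in\Theta_0$ and $\theta\in\Theta$.
\end{description}

Let $\|\cdot\|_*$ be the norm of $C^2(\Theta)$. By C1 and C2, the Hessian of $H_{f(\theta^0)}$ is at least $\frac32c_0I$ on an open ball of fixed radius about $\theta^0$. Hence there is $\eta_0>0$ with the following property. Every function within $\|\cdot\|_*$-distance $2\eta_0$ of $H_{f(\theta^0)}$ has Hessian at least $c_0I$ on that ball, and has a unique minimizer over $\Theta$, which lies in the ball. The minimizers of two such functions differ by at most $1/c_0$ times their distance.

We call $g$ \emph{regular} if $\|H_g-H_{f(\theta^0)}\|_*\le\eta_0$ for some $\theta^0\in\Theta_0$. In that case let $\theta_g$ minimize $H_g$, and put
\[
\psi_i(y)=\nabla_\theta V_i(y,\theta_g),\qquad \Psi_g=\nabla^2H_g(\theta_g),\qquad |u|_g^2=u^T\Psi_g^{-1}u,
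\]
\[
b(g)=\frac1n\sum_i\tr\big(\Psi_g^{-1}\Var_{g_i}\psi_i\big).
\]
Thus $b(g)$ is the trace appearing in \cite{fjmp}. Below, $c$ and $C$ denote positive constants that may change from line to line.

\begin{lemma}\label{expand}
Assume {\bf C1--C2}. Uniformly over regular $g$, over $i$, and over signed measures $\nu$ of total mass zero,
\begin{equation}\label{Qexp}
Q_i^g(\nu)=\frac1n\Big|\int\psi_i\,d\nu\Big|_g^2+O\big(n^{-3/2}\|\nu\|^2\big).
\end{equation}
Moreover, uniformly over regular $g$,
\begin{align}
D(g)&=E_gH_n(\hth)+b(g)/n+O(n^{-3/2}),\label{opt}\\
D(g)&=H_g(\theta_g)+b(g)/(2n)+O(n^{-3/2}).\label{excess}
\end{align}
\end{lemma}

\begin{proof}
Let $\zeta=\sup_y\|H_n^y-H_g\|_*\le\|H_n-H_g\|_*+C/n$. The summands and their first two derivatives are bounded and Lipschitz in $\theta$. Hoeffding's inequality and chaining therefore give $E\zeta^4=O(n^{-2})$.

On $\{\zeta\le\eta_0\}$ we have $\hth^y-\theta_g=O(\zeta)$ for all $y$. Subtracting the estimating equations for the values $y$ and $0$ gives
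\[
A(\hth^y-\hth^0)=-n^{-1}\{\psi_i(y)-\psi_i(0)+O(\zeta)\},
\]
where $A\succeq c_0I$ and $A=\Psi_g+O(\zeta)$. Consequently
\[
V_i(y',\hth^y)=V_i(y',\hth^0)-n^{-1}\psi_i(y')^T\Psi_g^{-1}\{\psi_i(y)-\psi_i(0)\}+O(\zeta/n).
\]
Terms free of $y$ vanish on integration against $\nu$. The event $\{\zeta>\eta_0\}$ has probability $O(n^{-2})$ and $V_i$ is bounded, so (\ref{Qexp}) follows. Equations (\ref{DQ}), (\ref{polar}) and (\ref{Qexp}) give (\ref{opt}).

Finally, $\hth-\theta_g=-\Psi_g^{-1}\nabla H_n(\theta_g)+O(\zeta^2)$, whence
$H_g(\hth)-H_g(\theta_g)=\frac12|\nabla H_n(\theta_g)|_g^2+O(\zeta^3)$.
Both relations hold trivially when $\zeta>\eta_0$. Since $E_g\nabla H_n(\theta_g)=0$, taking expectations gives (\ref{excess}).
\end{proof}

Equation (\ref{opt}) is a uniform version of the expansion behind \cite[Theorem 7]{fjmp}.

\subsection{Example: The multiple linear regression model}\label{mlrm}

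Let $f_i(\cdot,\theta)$ be the $N(x_i^T\beta,\sigma^2)$ density, with $\theta=(\beta,\sigma)$, and let $\X$ be the design matrix. Whenever we refer to the MLRM we assume the following:
\begin{itemize}
\item $\alpha>0$ and $p\ge1$ are fixed;
\item the $x_i$ are bounded and $n^{-1}\X^T\X\succeq cI$;
\item $\Theta$ is a compact convex subset of $\R^p\times(0,\infty)$, and $\Theta_0$ is a compact subset of its interior.
\end{itemize}
Some lower bound on $\sigma$ is needed, since otherwise $H_n$ is unbounded below.

Put $a=\alpha/(1+\alpha)$, $c_\alpha=\{(1+\alpha)/(2\pi)\}^{a/2}$ and $A_\alpha=(1+\alpha)^{-3/2}$. Then
\[
v(y,x,\theta)=\frac1\alpha-\frac{c_\alpha}{\alpha}\,\sigma^{-a}\exp\Big(-\frac{\alpha(y-x^T\beta)^2}{2\sigma^2}\Big)
\]
has bounded derivatives of every order, and C1 holds. If $Y\sim N(\mu,t)$,
\begin{equation}\label{meanv}
Ev(Y,x,\theta)=\frac1\alpha-\frac{c_\alpha}{\alpha}\,\frac{\sigma^{1-a}}{\sqrt{\sigma^2+\alpha t}}\exp\Big(-\frac{\alpha(\mu-x^T\beta)^2}{2(\sigma^2+\alpha t)}\Big).
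\end{equation}
As a function of $(x^T\beta,\sigma)$, this has a unique and nondegenerate minimum at $(\mu,\sqrt t)$. Averaging over $i$ gives C2. At $g=f(\beta,\sqrt t)$,
\begin{equation}\label{Psi}
\Psi_g=\kappa(t)\begin{pmatrix}n^{-1}\X^T\X&0\\0&2/(1+\alpha)\end{pmatrix},
\qquad \kappa(t)=c_\alpha A_\alpha\,t^{-1-a/2}.
\end{equation}
The conditions also hold for the \emph{MLRM with known scale}, in which $\sigma=1$ and $\theta=\beta$.

\section{Minimax bias under contamination}

For $0<\eps\le1$, let $\G_\eps(\theta^0)$ be the set of all $g$ of the form
\[
g_i=(1-\eps)f_i(\cdot,\theta^0)+\eps h_i,\qquad i=1,\dots,n,
\]
where the $h_i$ are arbitrary probability measures. This is Huber's gross-error model \cite{huber}, with contamination allowed to depend on the observation.

\begin{theorem}\label{exact}
Let the $V_i$ be any bounded measurable losses, and let $\hth$ be a measurable global minimizer of $H_n$. For every $n$, $\theta^0$ and $\eps\in(0,1]$,
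\[
B\big(\G_\eps(\theta^0)\big)=\frac{\eps^2}{4n}\,\sup_{h_1,\dots,h_n}\ \sum_{i=1}^n\iint Q_i^g(\delta_z-\delta_{z'})\,h_i(dz)\,h_i(dz').
\]
Every integrand is nonnegative, and a bounded statistic attains this value.
\end{theorem}

\begin{proof}
For $z\in\R^n$ let $g^z$ be the law with $h_i=\delta_{z_i}$. If the $Z_i\sim h_i$ are independent, the distribution of $g^Z$ is a splitting of $g$. In the $i$th term of (\ref{DQ}), averaging over the $Z_j$ with $j\ne i$ turns $Q_i^{g^Z}$ into $Q_i^g$. Also $g_i^Z=g_i+\eps(\delta_{Z_i}-h_i)$. Hence, by (\ref{polar}), $L(g)=ED(g^Z)$ satisfies
\begin{equation}\label{gap}
D(g)-L(g)=\frac{\eps^2}{2n}\sum_i\iint Q_i^g(\delta_z-\delta_{z'})\,h_i(dz)\,h_i(dz').
\end{equation}
The functions $H_n^z$ and $H_n^{z'}$ differ only in their $i$th terms, so
\[
Q_i^g(\delta_z-\delta_{z'})=nE_g\Big[\{H_n^z(\hth^{z'})-H_n^z(\hth^z)\}+\{H_n^{z'}(\hth^z)-H_n^{z'}(\hth^{z'})\}\Big].
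\]
Both braces are nonnegative, because the estimators are minimizers. Thus $L\le D$.

The signed measure $\eps^{-1}\{\delta_{Y_i}-(1-\eps)f_i(\cdot,\theta^0)\}$ has expectation $h_i$. By independence, the bounded statistic
\[
T=\int D(g^z)\prod_{i=1}^n\frac{\delta_{Y_i}-(1-\eps)f_i(\cdot,\theta^0)}{\eps}(dz_i)
\]
has expectation exactly $L(g)$. Lemma \ref{split} and its proof give the result.
\end{proof}

The theorem holds in any dimension, and it also covers the density power divergence whenever its loss is bounded. For $\eps=1$ we get $T=H_n(\hth)$. So if nothing is known about the $g_i$, a constant penalty equal to half the largest optimism cannot be improved by using the data.

For $\eps<1$, the statistic $T$ uses $\theta^0$ and may have a very large variance. We now remove both defects at no first-order cost. Let $\G_\eps=\bigcup_{\theta^0\in\Theta_0}\G_\eps(\theta^0)$. Since $\|H_g-H_{f(\theta^0)}\|_*\le C\eps$, all its members are regular when $\eps$ is small. Define
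\[
\Gamma_n(\eps)=\sup_{\theta^0\in\Theta_0}\ \sup_{h_1,\dots,h_n}\ \frac1n\sum_i\tr\big(\Psi_g^{-1}\Var_{h_i}\psi_i\big).
\]

Divide the indices into $o(n)$ cells such that the $x_i$ in a cell are within distance $r_n\to0$ of each other. Let $\widehat\psi_i=\nabla_\theta V_i(Y_i,\hth)$, and let $\bar\psi_i$ be the mean of these vectors over the cell containing $i$. Centring within cells is a variant of the matching idea of \cite{aiz}. Let $\widehat\Psi$ be $\nabla^2H_n(\hth)$, with eigenvalues below $c_0$ raised to $c_0$. Put
\begin{equation}\label{Tstar}
T^*=H_n(\hth)+\frac1{n^2}\sum_i(\widehat\psi_i-\bar\psi_i)^T\widehat\Psi^{-1}(\widehat\psi_i-\bar\psi_i)-\frac{\eps^2\Gamma_n(\eps)}{2n}.
\end{equation}

\begin{theorem}\label{first}
Assume {\bf C1--C2}. There is $\eps_0>0$ such that, for each $\eps\in(0,\eps_0]$,
\[
B(\G_\eps)=\frac{\eps^2\Gamma_n(\eps)}{2n}+o(1/n),
\]
and the maximal absolute bias of $T^*$ over $\G_\eps$ has the same expansion.
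\end{theorem}

\begin{proof}
The lower bound follows from Theorem \ref{exact} and (\ref{Qexp}), because $\G_\eps$ contains each $\G_\eps(\theta^0)$.

For the upper bound, replace $\hth$ and $\widehat\Psi$ by $\theta_g$ and $\Psi_g$ in the middle term of (\ref{Tstar}). By the proof of Lemma \ref{expand}, this changes its expectation by $O(n^{-3/2})$. Let $m_i=\int\psi_i\,dg_i$, with cell means $\bar m_i$. The expected sum of squares in a cell $I$ is
\[
\Big(1-\frac1{|I|}\Big)\sum_{i\in I}\tr\big(\Psi_g^{-1}\Var_{g_i}\psi_i\big)+\sum_{i\in I}|m_i-\bar m_i|_g^2 .
\]
There are $o(n)$ cells, so (\ref{opt}) gives, uniformly in $g$,
\[
n\{E_gT^*-D(g)\}=\frac1n\sum_i|m_i-\bar m_i|_g^2-\frac{\eps^2\Gamma_n(\eps)}2+o(1).
\]
It remains to show that the first term on the right is at most $\eps^2\Gamma_n(\eps)+o(1)$.

Let $\psi_I$ be the function $\psi_i$ of one index in $I$, and let $h_I$ be the average of the $h_i$ over $I$. By C1, $m_i-\bar m_i=\eps\int\psi_I\,d(h_i-h_I)+O(r_n)$. The law of total variance then gives
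\[
\sum_{i\in I}|m_i-\bar m_i|_g^2\le|I|\,\big\{\eps^2\tr(\Psi_g^{-1}\Var_{h_I}\psi_I)+O(r_n)\big\}.
\]
Let $\bar g\in\G_\eps$ be obtained by replacing every $h_i$ by its cell average. By C1, $\|H_{\bar g}-H_g\|_*=O(r_n)$, so $\theta_{\bar g}$ and $\Psi_{\bar g}$ are within $O(r_n)$ of $\theta_g$ and $\Psi_g$. Summing over the cells and using $\bar g$ in the definition of $\Gamma_n(\eps)$ finishes the proof.
\end{proof}

As $\eps\to0$, we have $\theta_g=\theta^0+O(\eps)$ and $\Psi_g=\Psi_{f(\theta^0)}+O(\eps)$. The largest total variance of a law on a bounded set is the squared radius of the smallest ball containing the set. Hence
\begin{equation}\label{ges}
\Gamma_n(\eps)=\sup_{\theta^0\in\Theta_0}\frac1n\sum_i\ \inf_u\sup_y\big|\nabla_\theta V_i(y,\theta^0)-u\big|^2_{f(\theta^0)}+O(\eps).
\end{equation}
The summands are centred and standardized versions of the squared gross-error sensitivity \cite{hampel}.

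\subsection{Example: The MLRM under contamination}

Let $\chi(r)=re^{-\alpha r^2/2}$, so that $\max\chi^2=1/(e\alpha)$. Keeping only the $\beta$-coordinates in (\ref{ges}) and using (\ref{Psi}), we get for any $(\beta,\sigma)\in\Theta_0$
\[
\Gamma_n(\eps)\ge\frac{p\,c_\alpha\sigma^{-a}}{e\alpha A_\alpha}-O(\eps).
\]
So no criterion has bias $o(1/n)$ uniformly over $\G_\eps$, however small $\eps>0$ is. With known scale, the constant has a closed form that does not involve the design.

\begin{corollary}\label{closed}
In the MLRM with known scale, for every sufficiently small $\eps>0$,
\[
B(\G_\eps)=\frac{p\,c_\alpha\gamma\,\eps^2}{2n}+o(1/n),\qquad
\gamma=\max_z\frac{\chi(z)^2}{(1-\eps)A_\alpha+\eps\chi'(z)}.
\]
\end{corollary}

\begin{proof}
We show that $\Gamma_n(\eps)=pc_\alpha\gamma$. Evaluate $\chi$ and $\chi'$ at $y-x_i^T\beta_g$, and put
\[
u_i=\int\chi\,dh_i,\qquad w_i=\int\chi'\,dg_i,\qquad \Sigma=\frac1n\sum_iw_ix_ix_i^T=\Psi_g/c_\alpha .
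\]
For standard normal $Z$, the function $u\mapsto E\chi'(Z-u)$ is even, equals $A_\alpha$ at zero and has a bounded second derivative. The definition of $\gamma$ therefore gives
\[
\Var_{h_i}\chi\le\gamma w_i+C|\beta_g-\beta^0|^2-u_i^2 .
\]
Multiplying by $x_i^T\Sigma^{-1}x_i$ and averaging,
\[
\frac1n\sum_i(\Var_{h_i}\chi)\,x_i^T\Sigma^{-1}x_i\le\gamma p+C|\beta_g-\beta^0|^2-\frac cn\sum_iu_i^2|x_i|^2 .
\]
The equation for $\beta_g$ reads $(1-\eps)\nabla H_{f(\beta^0)}(\beta_g)=\eps c_\alpha n^{-1}\sum_iu_ix_i$. By strong convexity, $|\beta_g-\beta^0|^2\le C\eps^2n^{-1}\sum_iu_i^2|x_i|^2$. For small $\eps$, the right side of the last display is thus at most $\gamma p$.

Equality holds when $h_i$ gives mass $1/2$ to each of $x_i^T\beta^0\pm z$, where $z$ attains $\gamma$. Indeed, in that case $\beta_g=\beta^0$.
\end{proof}

For comparison, evaluating the trace under the model, as in the regression formulas of \cite{fjmp}, gives here the penalty $b_0/n$ with $b_0=pc_\alpha(1+2\alpha)^{-3/2}/A_\alpha$. When $h_i$ is the point mass at $x_i^T\beta^0$, equation (\ref{opt}) shows that the resulting bias is
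\[
\frac{b_0}{n}\,\frac{\eps}{(1-\eps)A_\alpha+\eps}+O(n^{-3/2}).
\]
Thus the order $\eps/n$ can be improved to $\eps^2/n$, and no further.

\section{Minimax bias under lack of fit}

Let $K\subset\R^n$ be compact and convex, and let $0<t_0<t_1$. Write $\N(K)$ for the class of laws $N(\mu,tI)$ with $\mu\in K$ and $t\in[t_0,t_1]$, and identify $g$ with $(\mu,t)$. For bounded losses, $D$ is smooth on $\R^n\times(0,\infty)$. Define
\[
q(\mu,t)=\frac{\partial D}{\partial t}-\frac12\sum_i\frac{\partial^2D}{\partial\mu_i^2}.
\]
The $i$th term of $D$ is an integral against the product of $g_i(y')$ and the joint density. Each of these two factors solves the heat equation, so only the cross term survives:
\begin{equation}\label{q}
q(\mu,t)=\frac1n\sum_iQ_i^g(\dot g_i),\qquad \dot g_i=\partial g_i/\partial\mu_i .
\end{equation}
Let $W$ be a standard Brownian motion in $\R^n$, and put
\[
\tau_K=\inf\{s\ge0:\mu+W_s\notin K\},\qquad \tau=\min(\tau_K,\,t-t_0).
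\]

\begin{theorem}\label{exit}
Suppose that $D$ is smooth on $\R^n\times(0,\infty)$ and that $q\ge0$ on $K\times[t_0,t_1]$. Then
\[
B\big(\N(K)\big)=\frac12\ \sup_{\mu\in K,\ t_0\le t\le t_1}E\int_0^\tau q(\mu+W_s,\,t-s)\,ds,
\]
and this value is approached by bounded statistics.
\end{theorem}

\begin{proof}
Given the path up to time $\tau$, the vector $\mu+W_t$ has law $N(\mu+W_\tau,(t-\tau)I)$. Hence the distribution of $(\mu+W_\tau,t-\tau)$ is a splitting of $(\mu,t)$. By It\^o's formula, $L(\mu,t)=ED(\mu+W_\tau,t-\tau)$ satisfies
\[
D(\mu,t)-L(\mu,t)=E\int_0^\tau q(\mu+W_s,t-s)\,ds\ge0 .
\]
By Lemma \ref{split}, it remains to approximate $L$ by expectations, uniformly on $\mathcal Q=K\times[t_0,t_1]$. This is a Runge-type property of the heat equation (compare \cite{jones}), and we prove the version we need.

For small $\delta>0$, let $K_\delta$ be the open $\delta$-neighbourhood of $K$. Define $\tau_\delta$ and $L_\delta$ as above, with $K_\delta$ and $t_0-\delta$ in place of $K$ and $t_0$. The function $L_\delta$ is a smooth solution of the heat equation on $K_\delta\times(t_0-\delta,\infty)$, and $|L_\delta-L|\le CE(\tau_\delta-\tau)$ on $\mathcal Q$. If $\tau=t-t_0$, then $\tau_\delta-\tau\le\delta$. Otherwise $K$ has a supporting hyperplane at $\mu+W_\tau$. Then $\tau_\delta-\tau$ is at most the time a linear Brownian motion needs to reach level $\delta$, and also at most $t_1$. So $L_\delta\to L$ uniformly, and it suffices to approximate $L_\delta$.

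Let $\nu$ be a finite signed measure on $\mathcal Q$ that annihilates the expectation of every bounded statistic. By the Hahn--Banach theorem, we must show that $\int L_\delta\,d\nu=0$. Trigonometric statistics give
\[
\int e^{i\omega^T\mu-t\omega^T\omega/2}\,d\nu(\mu,t)=0
\]
for real $\omega$, and hence for all $\omega\in\mathbb C^n$. Let $\phi_t$ be the $N(0,tI)$ density, and for real $s$ put $\rho_s(y)=\int_{t>s}\phi_{t-s}(y-\mu)\,d\nu(\mu,t)$. The Fourier transform of $\rho_s$ extends to the entire function
\[
\widehat\rho_s(\omega)=\int_{t>s}e^{i\omega^T\mu-(t-s)\omega^T\omega/2}\,d\nu
=-\int_{t\le s}e^{i\omega^T\mu-(t-s)\omega^T\omega/2}\,d\nu .
\]
Use the first expression when $\operatorname{Re}(\omega^T\omega)\ge0$ and the second otherwise. In both cases $|\widehat\rho_s(\omega)|\le\|\nu\|\max_{\mu\in K}|e^{i\omega^T\mu}|$. By the Paley--Wiener--Schwartz theorem \cite[Theorem 7.3.1]{horm}, an entire function with this bound is the transform of a distribution supported in the compact convex set $K$. The two expressions also show that $\rho_s=0$ for $s\notin[t_0,t_1]$.

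Take a smooth, compactly supported $\varphi$ that equals $L_\delta$ near $\mathcal Q$. Duhamel's formula and Fubini's theorem give
\[
\int\varphi\,d\nu=\iint\rho_s(y)\Big(\frac{\partial\varphi}{\partial s}-\frac12\sum_i\frac{\partial^2\varphi}{\partial y_i^2}\Big)(y,s)\,dy\,ds .
\]
The first factor vanishes almost everywhere outside $\mathcal Q$, and the second vanishes on $\mathcal Q$. The integral is therefore zero.
\end{proof}

The simplest case is least squares with a full-rank design, which corresponds to $\alpha=0$ with the working scale fixed at one. If $P$ is the hat matrix, then $D=\{|(I-P)\mu|^2+(n+p)t\}/(2n)$ up to a constant, so $q=p/n$. For every $n$,
\[
B\big(\N(K)\big)=\frac p{2n}\,\sup_{\mu\in K}E\min(\tau_K,\,t_1-t_0).
\]

\subsection{Example: The MLRM with bounded lack of fit}\label{lack}

Consider the MLRM, with $\sigma$ estimated. Let $\Theta_0=\mathcal E\times[\sqrt{t_0},\sqrt{t_1}]$ with $\mathcal E$ compact and convex, and let
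\[
K_n=\{\X\beta+u:\ \beta\in\mathcal E,\ \max_i|u_i|\le M\}.
\]
Thus the errors are normal and the regression function is linear to within $M$. Put
\[
d(\mu)^2=\min_{\beta\in\mathcal E}\frac{|\mu-\X\beta|^2}{n},\qquad
F(\mu,t)=\frac1n\sum_i\Big|\int\psi_i\,\dot g_i\Big|_g^2 .
\]
Note that $d(\mu)\le M$ on $K_n$.

\begin{lemma}\label{Flem}
There are $M_0,C_1>0$ such that, for $M\le M_0$, every law in $\N(K_n)$ is regular and, uniformly on this class,
\[
nq(\mu,t)=F(\mu,t)+O(n^{-1/2}),\qquad |F(\mu,t)-p\kappa(t)|\le C_1d(\mu)^2 .
\]
\end{lemma}

\begin{proof}
Let $\beta$ attain $d=d(\mu)$, and put $u=\mu-\X\beta$ and $g^r=(\X\beta+ru,t)$ for $|r|\le1$. Then $\|H_{g^r}-H_{g^0}\|_*\le Cd$, which gives regularity for small $M$. The first formula follows from (\ref{Qexp}) and (\ref{q}).

The function $H_{g^r}$, its $\theta$-derivatives, and the matrix $n^{-1}\sum_i(\int\psi_i\dot g_i)(\int\psi_i\dot g_i)^T$ are averages of the form $n^{-1}\sum_i\varphi(x_i,x_i^T\beta+ru_i,\theta)$, where $\varphi$ has bounded derivatives of every order. Their first and second partial derivatives in $r$ are $O(d)$ and $O(d^2)$. Implicit differentiation gives the same bounds for $\theta_{g^r}$. Hence $F(g^r)$ has second derivative $O(d^2)$.

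Reflecting the observations about $\X\beta$, and the coefficient vector about $\beta$, shows that $F(g^r)$ is even in $r$. At $r=0$, equation (\ref{meanv}) gives $\int\psi_i\dot g_i=-\kappa(t)(x_i^T,0)^T$, so $F(g^0)=p\kappa(t)$ by (\ref{Psi}). Taylor's formula completes the proof.
\end{proof}

From now on we take $M_0$ so small that $C_1M_0^2\le p\kappa(t_1)/2$. Since $\kappa$ is decreasing, $q>0$ on $K_n\times[t_0,t_1]$ for large $n$, and
\begin{equation}\label{trade}
\{p\kappa(t_0)+C_1d^2\}(M^2-d^2)\le p\kappa(t_0)M^2\qquad(0\le d\le M\le M_0).
\end{equation}

\begin{theorem}\label{logn}
In the setting of this section, for fixed $M\in(0,M_0]$,
\[
B\big(\N(K_n)\big)=(1+o(1))\,\frac{p\,\kappa(t_0)M^2}{4n\log n}.
\]
\end{theorem}

\begin{proof}
We evaluate the supremum in Theorem \ref{exit}. Observe that $Ed(\mu+W_s)^2\le d(\mu)^2+s$.

For the lower bound, let $s_n=M^2/(2\log n)$ and start from $(\X\beta,t_0+s_n)$. By the reflection principle,
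\[
\Pr(\tau<s_n)\le4n\Pr\big(Z>\sqrt{2\log n}\big)\to0,
\]
where $Z$ is standard normal. By Lemma \ref{Flem}, the expected integral is $(1+o(1))p\kappa(t_0)s_n/n$.

For the upper bound, fix $\eta>0$. Given $\mu\in K_n$, put $r=M-d(\mu)+\eta$ and $s^*=r^2/(2\log n)$. We claim that
\begin{equation}\label{leave}
\Pr(\mu+W_{s^*}\in K_n)\to0\quad\text{uniformly in }\mu\in K_n .
\end{equation}
Take a finite net in $\mathcal E$ that approximates all the values $x_i^T\beta$ within $\eta/4$. If $\mu+W_{s^*}\in K_n$, then some net point $\beta$ satisfies $|\mu_i+W_{s^*,i}-x_i^T\beta|\le M+\eta/4$ for every $i$.

Fix a net point. The numbers $\mu_i-x_i^T\beta$ are bounded and have mean square at least $d(\mu)^2$. So at least $cn$ of them have modulus at least $d(\mu)-\eta/4$, with $c=c(\eta)>0$. Each of these coordinates violates the constraint if its Brownian increment points outwards and exceeds $r-\eta/2$. These events are independent, and each has probability
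\[
\Pr\big\{Z>(1-\eta/(2r))\sqrt{2\log n}\big\}\ge n^{-1+c'}
\]
for large $n$, where $c'=c'(\eta)>0$. A union bound over the net proves (\ref{leave}).

By (\ref{leave}) and the Markov property, $\sup_\mu E\tau_K=O(1/\log n)$, and then $E(\tau_K-s^*)_+=o(1/\log n)$. Since $nq$ is bounded, Lemma \ref{Flem} gives
\[
nE\int_0^\tau q(\mu+W_s,t-s)\,ds\le\frac{\{p\kappa(t_0)+C_1d(\mu)^2\}\{M-d(\mu)+\eta\}^2+o(1)}{2\log n}.
\]
Now use $(M-d)^2\le M^2-d^2$ and (\ref{trade}), and let $\eta\to0$.
\end{proof}

The criteria used in practice have the form
\begin{equation}\label{bdd}
T=H_n(\hth)+S/n,\qquad |S|\le S_0,
\end{equation}
where $S$ is a statistic. We fix any finite $S_0\ge\sup_{n,g}b(g)$, and write $B^{\rm bd}$ for the minimax bias among these criteria. To compute it we need a lemma on moments.

Let $He_j(\cdot;s)$ be the monic Hermite polynomial for the law $N(0,s)$, so that $He_j(u;s)=E(u+i\sqrt sZ)^j$. Fix $\delta\in(0,1)$ and put
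\[
\ell=\big\lfloor(1-\delta)\log n/\log\log n\big\rfloor .
\]
Then $e^{O(\ell)}=n^{o(1)}$ and $\ell^{\ell/2}\le n^{(1-\delta)/2}$ for large $n$.

\begin{lemma}\label{mom}
Let $M\le M_0$. Let $g=(\mu,t)$ and $g'=(\mu',t')$ belong to $\N(K_n)$, with $s=t-t'\ge0$. Suppose that the moments of total degree at most $\ell$ of
\[
\lambda=\frac1n\sum_i\delta_{x_i}\otimes N(\mu_i,s)\qquad\text{and}\qquad\lambda'=\frac1n\sum_i\delta_{(x_i,\mu_i')}
\]
differ by at most $n^{-\delta/5}$. Then, uniformly over such pairs,
\begin{align}
2\ell s&\le M^2-d(\mu)^2+o(1),\label{sbound}\\
b(g)-b(g')&=sF(\mu,t)+o(1/\ell).\label{bdiff}
\end{align}
\end{lemma}

\begin{proof}
By hypothesis, $|\int P\,d(\lambda-\lambda')|\le n^{-\delta/5+o(1)}$ for every polynomial $P(x,y)$ of degree at most $\ell$ whose coefficients are $e^{O(\ell)}$.

We first prove (\ref{sbound}). Let $k=\lfloor\ell/2\rfloor-1$ and fix $\eta>0$. If $ks<\eta$, then $4ks\le M^2-d(\mu)^2+4\eta$. Suppose therefore that $ks\ge\eta$, and let $R=He_k(\cdot;s)/\sqrt{k!s^k}$. The coefficient of $u^{k-2j}$ in $He_k(u;s)$ has modulus at most $2^k(ks)^j$, and $k!s^k\ge(ks/e)^k$. Hence $R$ has coefficients $e^{O(\ell)}$.

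Let $\xi\sim N(u,s)$ and $z=u^2/s$. Expanding $R$ in the polynomials $He_j(\xi-u;s)$ gives
\[
ER(\xi)^2=\Lambda(z):=\sum_{j=0}^k\binom kj\frac{z^j}{j!},
\qquad z\Lambda''+(1+z)\Lambda'=k\Lambda .
\]
By Gaussian integration by parts, $E[\xi^2R(\xi)^2]$ is obtained by applying $s^2\partial_u^2+2us\,\partial_u+u^2+s$ to $\Lambda(u^2/s)$. With the differential equation, this gives
\[
E[\xi^2R(\xi)^2]=(4ks+s+u^2)\Lambda(z)-2s\Lambda'(z).
\]
The same equation gives $\Lambda'\le k\Lambda/(1+z)$. Therefore
\[
E[\xi^2R(\xi)^2]\ge G(u)\Lambda(z),\qquad G(u)=4ks+u^2-\frac{2ks}{1+u^2/s}.
\]

Choose $\beta'\in\mathcal E$ with $\max_i|\mu_i'-x_i^T\beta'|\le M$. Let $U_0$ be uniform on $[-\eta,\eta]$, and define
\[
P(x,y)=E\Big[\big\{(M+\eta)^2-(y-x^T\beta'+U_0)^2\big\}\,R(y-x^T\beta'+U_0)^2\Big].
\]
Then $\int P\,d\lambda'\ge0$, so $\int P\,d\lambda\ge-o(1)$. Put $U=\mu_I-x_I^T\beta'+U_0$, with $I$ an independent uniform index. Both $G(U)$ and $\Lambda(U^2/s)$ increase with $|U|$, so they are nonnegatively correlated. Hence
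\[
\int P\,d\lambda\le E\Lambda(U^2/s)\,\big\{(M+\eta)^2-EG(U)\big\}.
\]
Since $\Lambda\ge1$, we get $EG(U)\le(M+\eta)^2+o(1)$. As $G\ge2ks$, this shows first that $s=O(1/k)$. Next, $E(1+U^2/s)^{-1}\le\pi\sqrt s/(2\eta)\to0$ and $EU^2\ge d(\mu)^2$. So $4ks+d(\mu)^2\le(M+\eta)^2+o(1)$. Letting $\eta\to0$ proves (\ref{sbound}).

We turn to (\ref{bdiff}). If $\varphi(x,y)$ and its derivatives up to order two are bounded for $x$ in bounded sets, then
\begin{equation}\label{jack}
\int\varphi\,d(\lambda-\lambda')=O(\ell^{-2}).
\end{equation}
Indeed, Jackson's theorem provides a polynomial $P$ of degree at most $\ell$ that is within $O(\ell^{-2})$ of $\varphi$ on a fixed cube $[-R_0,R_0]^{p+1}$. Being bounded on the cube, $P$ has coefficients $e^{O(\ell)}$, and $|P(x_i,y)|\le C(2|y|/R_0)^\ell$ for $|y|>R_0$. Moreover,
\[
\int(2|y|/R_0)^\ell\,d\lambda\le\big\{2(\max_i|\mu_i|+\sqrt{\ell s})/R_0\big\}^\ell\le2^{-\ell}
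\]
when $R_0$ is a large constant. This proves (\ref{jack}).

Apply (\ref{jack}) to $Ev(y+\sqrt{t'}Z,x,\theta)$ and its $\theta$-derivatives. We get $\|H_g-H_{g'}\|_*=O(\ell^{-2})$. So $b(g')$ may be computed with $\theta_g$ and $\Psi_g$, at a cost of $O(\ell^{-2})$. By (\ref{jack}) again, the averages of $E|\psi_i|_g^2$ under $g$ and $g'$ agree to the same order. With $m(x,y)=E\nabla_\theta v(y+\sqrt{t'}Z,x,\theta_g)$, it follows that
\[
b(g)-b(g')=\int|m|_g^2\,d\lambda'-\frac1n\sum_i\big|Em(x_i,\mu_i+\sqrt sZ)\big|_g^2+O(\ell^{-2}).
\]
Using (\ref{jack}) once more, replace $\lambda'$ by $\lambda$. The right side becomes
\[
\frac1n\sum_i\tr\big\{\Psi_g^{-1}\Var m(x_i,\mu_i+\sqrt sZ)\big\}+O(\ell^{-2})=sF(\mu,t)+O(s^{3/2}+\ell^{-2}),
\]
because $E\,\partial_ym(x_i,\mu_i+\sqrt sZ)=\int\psi_i\dot g_i$. Since $s=O(1/\ell)$, this is (\ref{bdiff}).
\end{proof}

\begin{theorem}\label{loglog}
In the setting of this section, for fixed $M\in(0,M_0]$,
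\[
B^{\rm bd}\big(\N(K_n)\big)=(1+o(1))\,\frac{p\,\kappa(t_0)M^2\log\log n}{4n\log n}.
\]
\end{theorem}

\begin{proof}
By (\ref{opt}), the bias of (\ref{bdd}) is $\{E_gS-b(g)\}/n+O(n^{-3/2})$.

For the upper bound, let $\mathcal C$ be the set of $g'\in\N(K_n)$ such that
\[
\Big|\frac1n\sum_ix_i^{\,\mathbf r}\big(Y_i^j-E_{g'}Y_i^j\big)\Big|\le\ell^{j/2}n^{-1/2+\delta/4}
\]
for every monomial $x^{\mathbf r}y^j$ of total degree at most $\ell$. Let $S$ be the midpoint of the range of $b$ on $\mathcal C$, with $S=0$ if $\mathcal C$ is empty. The averages have variance at most $e^{O(\ell)}\ell^j/n$. By Chebyshev's inequality, $\mathcal C$ misses the true law with probability at most $n^{-\delta/2+o(1)}$.

Let $g,g'\in\mathcal C$ with $t\ge t'$. The expectation of $He_j(Y_i;t')$ is $(\mu_i')^j$ under $g'$ and $E(\mu_i+\sqrt sZ)^j$ under $g$. The coefficient of $y^h$ in $He_j(y;t')$ has modulus at most $e^{O(\ell)}\ell^{(j-h)/2}$. Hence the moments of $\lambda$ and $\lambda'$ differ by at most
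\[
e^{O(\ell)}\ell^{\ell/2}n^{-1/2+\delta/4}\le n^{-\delta/5}
\]
for large $n$. Lemmas \ref{Flem} and \ref{mom}, with (\ref{trade}), give $|b(g)-b(g')|\le\{p\kappa(t_0)M^2+o(1)\}/(2\ell)$. Therefore
\[
\sup_gE_g|S-b(g)|\le\frac{p\kappa(t_0)M^2+o(1)}{4\ell}.
\]

For the lower bound, let $N=\lceil(1+\delta)\log n/(2\log\log n)\rceil$ and $s=M^2/(4N)$. Let $U_1,\dots,U_n$ be independent, each distributed as the $N$-point Gauss quadrature rule for $N(0,s)$. We use three classical properties of this rule: its nodes have modulus at most $2\sqrt{Ns}=M$; its first $2N-1$ moments are the normal ones; and none of its even moments exceeds the normal one. Compare $g=(\X\beta,t_0+s)$ with the random law $g'=(\X\beta+U,t_0)$.

The quantity $EHe_j(U_1;s)$ vanishes for $1\le j<2N$, and it always has modulus at most $(Cjs)^{j/2}$. Expand the likelihood ratio in Hermite polynomials. The chi-square divergence of the law of $U_1+\sqrt{t_0}Z$ from $N(0,t_0+s)$ is then
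\[
\sum_{j\ge2N}\frac{\{EHe_j(U_1;s)\}^2}{j!\,(t_0+s)^j}\le\sum_{j\ge2N}(Cs)^j=n^{-1-\delta+o(1)} .
\]
So $P_g$ and the mixture of the $P_{g'}$ are within $n^{-\delta/2+o(1)}$ in total variation. The corresponding expectations of $S$ differ by $o(s)$.

The moments of $\lambda'$ of degree at most $\ell$ are unbiased for those of $\lambda$, with variances $e^{O(\ell)}/n$. Hence Lemma \ref{mom} applies outside an event of probability $o(s)$, and $b(g)-Eb(g')=(1+o(1))\,s\,p\kappa(t_0)$. It follows that
\[
\sup_{g\in\N(K_n)}|E_gS-b(g)|\ge(1+o(1))\,\frac{p\kappa(t_0)M^2}{8N}.
\]
Letting $\delta\to0$ in both bounds proves the theorem.
\end{proof}

Inequality (\ref{sbound}) does not require $M$ to be small. Replacing $b$ by $t$ in the last proof therefore shows that, for every $M>0$, the minimax mean absolute error for estimating $t\in[t_0,t_1]$ is $(1+o(1))M^2\log\log n/(4\log n)$. With $\mathcal E=\{0\}$, this gives the constant in the rate of \cite{kot}, for variances bounded away from zero and infinity.

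\section{The restricted model}

The minimax bias ignores variance, so one may ask whether it matters for selection. It does when the competing models differ by many parameters, because random errors then average out and biases do not.

Suppose the data consist of $J$ independent strata of size $n$, with arbitrary laws $g^{(1)},\dots,g^{(J)}$ in $\G$. The full model fits a separate parameter in each stratum. The restricted model imposes $\theta=\theta^*$ in all of them. The difference between their expected discrepancies is
\[
\bar\Delta=\frac1J\sum_{j=1}^J\Delta(g^{(j)}),\qquad \Delta(g)=D(g)-H_g(\theta^*).
\]
A selection rule is a statistic $\pi\in[0,1]$, the probability of choosing the full model. Its \emph{regret} is $|\bar\Delta|$ times the probability of choosing the model with the larger expected discrepancy. Let $R_J$ be the minimax regret over all rules.

\begin{theorem}\label{regret}
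Consider either of the following cases.
\begin{itemize}
\item[(a)] $\G=\G_\eps$ as in Corollary \ref{closed}, $\Theta_0$ has more than one point, and $\theta^*\in\Theta_0$.
\item[(b)] $\G=\N(K_n)$ as in Theorem \ref{logn}, and $\theta^*=(\beta^*,\sqrt{t_0+s_n})$, where $\beta^*\in\mathcal E$ and $s_n=M^2/(2\log n)$.
\end{itemize}
Then, as $n\to\infty$, both $\liminf_{J\to\infty}R_J$ and $\limsup_{J\to\infty}R_J$ equal $(1+o(1))B(\G)/2$.
\end{theorem}

\begin{proof}
By Theorems \ref{first} and \ref{exit}, there is a bounded criterion $T$ with maximal absolute bias $B'=(1+o(1))B(\G)$. Let $\bar T$ be the average of $T-H_n(\theta^*)$ over the strata, and let $\pi$ be $\frac12-\bar T/(2B')$ truncated to $[0,1]$. We have $|E\bar T-\bar\Delta|\le B'$, and $\Var\bar T\to0$ uniformly as $J\to\infty$. Up to a term that vanishes in this limit, the regret is at most
\[
|\bar\Delta|\,\big\{1-|\bar\Delta|/(2B')\big\}_+\le B'/2 .
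\]

For the lower bound, take the extremal law $g$ from the proof of Corollary \ref{closed} or of Theorem \ref{logn}, centred so that $\theta_g=\theta^*$. Let $\Pi_g$ be its splitting. Since $H_g(\theta^*)$ is the expectation of a statistic,
\[
\int\Delta\,d\Pi_g=\Delta(g)-2B'',\qquad B''=(1+o(1))B(\G).
\]
By (\ref{excess}), $\Delta(g)=b(g)/(2n)+O(n^{-3/2})$. This exceeds $B''$ for large $n$. In case (a) the reason is that $b(g)\ge\eps\Gamma_n(\eps)$ and $\eps<1$. In case (b), $b(g)$ is bounded away from zero and $B''=o(1/n)$.

Let $g^-=f(\theta)$, where $\theta\in\Theta_0$ stays at a positive distance from $\theta^*$. By C2 and (\ref{excess}), $\Delta(g^-)\le-c$ for large $n$. So there is a proportion $w=O(1/n)$ with
\[
(1-w)\{\Delta(g)-B''\}+w\Delta(g^-)=0 .
\]
Give the law $g^-$ to $\lfloor wJ\rfloor$ strata. Give the others either the law $g$, or laws drawn independently from $\Pi_g$. The data have the same distribution under the two schemes. As $J\to\infty$, $\bar\Delta$ tends to $(1-w)B''$ under the first, and in mean to $-(1-w)B''$ under the second. For any rule, the two average regrets therefore add up to at least $(1-w)B''-o(1)$. Hence $\liminf_JR_J\ge(1-w)B''/2$.
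\end{proof}

\section{Conclusions}

We have determined how nearly unbiased a criterion for the RP discrepancy can be with i.n.i.d.o., under two kinds of departure from the model. Under gross errors in the MLRM, a bias of order $1/n$ is unavoidable. It can be reduced from order $\eps/n$ to order $\eps^2/n$, and criterion (\ref{Tstar}) attains the best constant. With normal errors and bounded lack of fit, the best bias is of order $1/(n\log n)$, and a bounded penalty loses a factor asymptotic to $\log\log n$. In the stratified problems of Section 5, the unrestricted minimax bias also determines the minimax regret of selection.

The exact formulas hold for every sample size and dimension, under their stated hypotheses. The asymptotic constants are proved only for fixed dimension, a compact parameter space and small departures of known size. The optimal statistics in Theorems \ref{exact} and \ref{exit} come with no useful variance bound, and we have not studied the small-sample behaviour of the other criteria. It remains open to find the constants when $p$ grows with $n$ for a general design, and to describe the trade-off between bias and variance that lies between Theorems \ref{logn} and \ref{loglog}.

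\end{document}
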